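\documentclass[final]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{thm}{Theorem}
\newtheorem{example}[thm]{Example}
\newtheorem*{claim}{Claim}

\newcommand{\ba}{\bm{a}}
\newcommand{\bb}{\bm{b}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bD}{\bm{D}}
\newcommand{\bP}{\bm{P}}
\newcommand{\bR}{\bm{R}}
\newcommand{\bPi}{\bm{\Pi}}
\newcommand{\btau}{\bm{\tau}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbT}{\mathbb{T}}
\newcommand{\herm}{\mathsf{H}}
\renewcommand{\Re}{\operatorname{Re}}

\title{Exactness of Compressed Positive Super-Resolution:\\
A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
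Positive point sources can be located from Fourier samples by semidefinite
programming. Ferreira Da Costa and Chi proposed to shrink the program by
constraining only a principal submatrix of its Toeplitz variable. Their main
theorem asserts that the true signal is the unique solution when this
submatrix is observed and its size exceeds the number of sources. That theorem
is false as stated, so it cannot be proved at full strength. In this letter,
we determine the solution set under the same hypotheses, in a few lines and
without duality. The true signal is always a solution, and it is the only one
exactly when no sample is missing. We then prove two repairs. The first
changes the sampling condition so that the program does fill in missing
samples. The second keeps the original hypotheses and recovers the sources
from the small submatrix and a linear program whenever the uncompressed
program is exact.
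\end{abstract}

\section{Introduction}

The task of super-resolution is to locate point sources from a few of their
Fourier coefficients. It arises in microscopy and in direction finding, where
the amplitudes are often intensities or powers, and hence positive.

Atomic norm minimization (ANM) \cite{candes,tang} performs this task through a
semidefinite program with a linear matrix inequality (LMI) as large as the
signal. Smaller LMIs were studied in \cite{dai,cosse}. For positive sources,
Ferreira Da Costa and Chi \cite{fc} state that an LMI of size just above the
number of sources gives exact reconstruction. Their argument derives the
Lagrange dual, establishes a certificate lemma, and constructs a sparse
sum-of-squares certificate. We know of no other proof, and of no earlier
correction.

In this letter, we show that the uniqueness assertion of
\cite[Theorem~2]{fc} fails whenever a sample is missing. One observation
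proves every true instance of that theorem and refutes all the others: under
its hypotheses, the cost and the LMI involve observed entries only. This is
Theorem~\ref{thm:main}, and its proof uses nothing else in the letter.

The other results describe what can be guaranteed when samples are missing,
and they rest on known ideas. Theorem~\ref{thm:fill} adapts a standard
argument on completing positive semidefinite matrices; see \cite{bishop} for
related guarantees. Theorem~\ref{thm:sources} concerns the null-space method
of Pisarenko and Schmidt \cite{pisarenko,schmidt}, followed by a linear
program as proposed by Abramovich, Spencer and Gorokhov \cite{abramovich}. The
same null vector and the same localization of the support appear in the proofs
of \cite{fc}. The generic part of that theorem is a case of the classical
trisecant, or general position, principle \cite[Ch.~III]{acgh}, which we prove
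directly.

\section{Problem Formulation and Background}

Write $[N]=\{0,\dots,N-1\}$ and $\bbT=\bbR/\mathbb{Z}$, and set
$\ba(\tau)=(e^{i2\pi n\tau})_{n\in[N]}$. The unknown signal is
\begin{equation}\label{eq:model}
 \bx^\star=\sum_{k=1}^p c_k^\star\,\ba(\tau_k^\star),
\end{equation}
with $p\ge1$, amplitudes $c_k^\star>0$ and distinct locations
$\tau_k^\star\in\bbT$. Its entries are observed on $\Omega\subseteq[N]$. We
call a finite positive combination of vectors $\ba(\tau)$ a \emph{consistent
decomposition} if it agrees with $\bx^\star$ on $\Omega$.

Let $\cT(\bx)=(x_{m-n})_{m,n\in[N]}$, where $x_{-n}=\overline{x_n}$. In all
our statements $0\in\Omega$, so $x_0=x_0^\star$ is real. The uncompressed
program is
\begin{equation}\label{eq:anm}
 \min_{\bx\in\bbC^N}\Re(x_0)\ \text{ s.t. }\
 \bx_\Omega=\bx^\star_\Omega,\ \cT(\bx)\succeq\bm0. \tag{ANM}
\end{equation}
By the Carath\'eodory--Toeplitz theorem \cite[Ch.~4]{gs},
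$\cT(\bx)\succeq\bm0$ if and only if $\bx$ is a finite nonnegative combination
of vectors $\ba(\tau)$. The solutions of \eqref{eq:anm} are therefore the sums
of the consistent decompositions. We use this fact only for comparisons with
\eqref{eq:anm}.

For $\cI\subseteq[N]$ of cardinality $M$, let $\bP_\cI$ select the coordinates
in $\cI$, and put
\begin{align}
 \partial\cI&=\{|m-n| : m,n\in\cI\},\nonumber\\
 \bR(\bx)&=\bP_\cI\cT(\bx)\bP_\cI^\herm=(x_{m-n})_{m,n\in\cI}.
 \label{eq:entries}
\end{align}
With $\bb(\tau)=\bP_\cI\ba(\tau)$, the model \eqref{eq:model} gives
\begin{equation}\label{eq:gram}
 \bR^\star:=\bR(\bx^\star)
 =\sum_{k=1}^p c_k^\star\,\bb(\tau_k^\star)\bb(\tau_k^\star)^\herm
 \succeq\bm0.
\end{equation}
The program of \cite{fc} with compression matrix $\bP_\cI$ is
\begin{equation}\label{eq:canm}
 \min_{\bx\in\bbC^N}\Re(x_0)\ \text{ s.t. }\
 \bx_\Omega=\bx^\star_\Omega,\ \bR(\bx)\succeq\bm0, \tag{C-ANM}
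\end{equation}
and the statement under study is the following.

\begin{claim}[{\cite[Theorem~2]{fc}}]
If $0\in\cI$, $\partial\cI\subseteq\Omega$ and $p<M$, then \eqref{eq:canm} has
$\bx^\star$ as its only solution.
\end{claim}

\section{Main Results}

Our first theorem decides every instance of the Claim. It is proved in
Appendix~\ref{app:main}.

\begin{thm}[Solution set]\label{thm:main}
Let $0\in\cI$ and $\partial\cI\subseteq\Omega$. For every $p$, the solution
set of \eqref{eq:canm} is
\[
 \{\bx\in\bbC^N:\bx_\Omega=\bx_\Omega^\star\}.
\]
In particular, $\bx^\star$ is always a solution, and it is the unique solution
if and only if $\Omega=[N]$.
\end{thm}

Two illustrations follow the Claim in \cite{fc}. The first, $\Omega=[N]$, is
correct, because the program returns its input. The second,
$\cI=\Omega=\{0,\dots,p\}$, fails once $N>p+1$, because
$x_{p+1},\dots,x_{N-1}$ are unconstrained.

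One might hope to save the Claim by asking for uniqueness only among sparse
positive signals, or by reading the sources from a dual solution. The next
example excludes both. It uses roots of unity, a familiar cause of array
ambiguities \cite{manikas}.

\begin{example}[Indistinguishable sources]\label{ex:two}
Take $N=5$, $\cI=\{0,1,4\}$, $\Omega=\partial\cI=\{0,1,3,4\}$ and $p=2<M=3$.
The signals
\begin{align*}
 \ba(0)+\ba(1/2)&=(2,0,2,0,2)^\top,\\
 \ba(1/4)+\ba(3/4)&=(2,0,-2,0,2)^\top
\end{align*}
both satisfy the hypotheses of the Claim, and they agree on $\Omega$. No
method can tell them apart from the observations.
\end{example}

The example also locates the error in \cite{fc}. The polynomial
$Q(\tau)=2e^{-i8\pi\tau}-1$ satisfies $1-\Re Q(\tau)=|1-e^{-i8\pi\tau}|^2$ and
meets the four conditions of \cite[Lemma~1]{fc} for both signals, so that
lemma is false too. Its uniqueness proof has two gaps. It takes a positive
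atomic decomposition of a competing solution $\bx$, which requires
$\cT(\bx)\succeq\bm0$, whereas only $\bR(\bx)\succeq\bm0$ is known. It then
assumes that a nonnegative linear program has a single solution, which fails
in Example~\ref{ex:two}.

For \eqref{eq:canm} to recover a missing entry, that entry must occur in the
LMI. This suggests observing only some columns of $\bR^\star$, which restores
the conclusion of the Claim with no separation condition. The proof is in
Appendix~\ref{app:fill}.

\begin{thm}[Exact reconstruction with missing entries]\label{thm:fill}
Suppose that $\cI$ contains a set $\cB$ of $p$ consecutive integers, and that
$|m-n|\in\Omega$ for all $m\in\cI$ and $n\in\cB$. Then the solutions of
\eqref{eq:canm} are the vectors that agree with $\bx^\star$ on
$\Omega\cup\partial\cI$. In particular, $\bx^\star$ is the unique solution if
and only if $\Omega\cup\partial\cI=[N]$.
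\end{thm}

For instance, let $p<N$ and $r=\lceil\sqrt N\rceil$. Take $\cB=[p]$ and the
nested pattern (cf.~\cite{pal})
\[
 \cI=[\max(p,r)]\cup\{n\in[N]:n\equiv N-1 \bmod r\}.
\]
Then $\partial\cI=[N]$ and $M\le p+2r$, and at most $pM$ observed entries are
needed. The order $\sqrt N$ is unavoidable when a fixed fraction of the
entries is missing, because all of them must be among the $M(M-1)/2$ entries
below the diagonal of $\bR(\bx)$.

\section{Application: Direction Finding in Sparse Arrays}

Consider antennas at the positions $\cI$ and uncorrelated sources of powers
$c_k^\star$. After the known noise term is subtracted, the array covariance is
$\bR^\star$, and knowing it amounts to observing $\bx^\star$ on
$\partial\cI$. Example~\ref{ex:two} therefore also contradicts
\cite[Corollary~3]{fc}, which promises recovery of any $p<M$ directions.

\subsection{Recovery from the Compressed Matrix}

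Let $\bPi$ be the orthogonal projector onto $\ker\bR^\star$, and let
\[
 Z=\{\tau\in\bbT:\bPi\bb(\tau)=\bm0\}.
\]
When $\partial\cI\subseteq\Omega$, both are determined by the observations. In
the language of \cite{fc}, $Z$ is the set where the certificate
$\Re Q(\tau)=1-\|\bPi\bb(\tau)\|_2^2$ equals one. The following theorem has
the hypotheses of the Claim, and is proved in Appendix~\ref{app:sources}.

\begin{thm}[Source recovery]\label{thm:sources}
Let $0\in\cI$, $\partial\cI\subseteq\Omega$ and $p<M$.
\begin{enumerate}
\item The set $Z$ has at most $\max\cI\le N-1$ points, and it contains the
locations of every consistent decomposition, including \eqref{eq:model}.
\item If moreover $\gcd(\cI)=1$ and $p\le M-2$, then for almost every
$(\tau_1^\star,\dots,\tau_p^\star)\in\bbT^p$ and all positive amplitudes,
$Z=\{\tau_1^\star,\dots,\tau_p^\star\}$ and \eqref{eq:model} is the only
consistent decomposition.
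\end{enumerate}
\end{thm}

By the first part, the consistent decompositions correspond exactly to the
solutions of the finite linear feasibility problem
\begin{equation}\label{eq:lp}
 \sum_{\tau\in Z}c_\tau\,\ba(\tau)_\Omega=\bx_\Omega^\star,
 \qquad c_\tau\ge0. \tag{LP}
\end{equation}
Since $|Z|<N$, the Vandermonde vectors $\ba(\tau)$, $\tau\in Z$, are linearly
independent. Hence $(c_\tau)\mapsto\sum c_\tau\ba(\tau)$ is a bijection from
the solutions of \eqref{eq:lp} to those of \eqref{eq:anm}. Thus the null space
of an $M\times M$ matrix, polynomial root finding and a linear program recover
the sources whenever \eqref{eq:anm} is exact.

This happens for all locations if $\{0,\dots,p\}\subseteq\Omega$. Indeed, the
first part applied to the index set $\{0,\dots,p\}$ confines every consistent
decomposition to the $p$ true locations, and a Vandermonde system then fixes
the amplitudes. This classical case covers both illustrations in \cite{fc}, as
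well as the Cantor arrays used in its experiments, for which $\Omega=[N]$.

\subsection{Sharpness of the Generic Guarantee}

None of the three qualifications in the second part can be removed.
Example~\ref{ex:two} shows that exceptional locations exist, and it does so
with $p\le M-2$ if we enlarge it to $N=6$, $\cI=\{0,1,4,5\}$ and
$\Omega=\partial\cI=\{0,1,3,4,5\}$. If $\gcd(\cI)=d>1$, moving a source by
$1/d$ leaves $\bR^\star$ unchanged. Finally, for $p=M-1$ uniqueness can fail
on an open set, as Appendix~\ref{app:open} verifies for the next example. The
mechanism, that symmetric arrays produce extra roots on the unit circle, is
known; see the review in \cite{pesavento}.

\begin{example}[Failure on an open set]\label{ex:open}
Take $N=7$, $\cI=\{0,1,5,6\}$, $\Omega=\partial\cI=\{0,1,4,5,6\}$ and $p=3$.
For all locations close enough to $(0,1/3,2/3)$ and all positive amplitudes,
there is a consistent decomposition whose sum differs from $\bx^\star$.
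\end{example}

\section{Conclusions}

The reconstruction theorem of \cite{fc} holds exactly under full observation,
as one sees by listing the entries of its LMI. Compression remains useful when
samples are missing, either by placing the missing entries inside the LMI or
by using the null space of the observed submatrix. We have not addressed the
noisy program of \cite{fc}, and the stability of the two repairs is left for
future study.

\appendix

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Let $\bx$ be any vector with $\bx_\Omega=\bx_\Omega^\star$. By
\eqref{eq:entries}, $\bR(\bx)$ depends only on the entries of $\bx$ indexed by
$\partial\cI\subseteq\Omega$. Hence $\bR(\bx)=\bR^\star\succeq\bm0$ by
\eqref{eq:gram}, and the feasible set is
$\{\bx:\bx_\Omega=\bx_\Omega^\star\}$. Since $0\in\partial\cI\subseteq\Omega$,
the cost is constant on this set, so all its points are solutions. It is a
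single point if and only if $\Omega=[N]$. \qed

\subsection{Proof of Theorem~\ref{thm:fill}}\label{app:fill}

Taking $m=n\in\cB$ shows that $0\in\Omega$, so every feasible point is a
solution. A vector that agrees with $\bx^\star$ on $\Omega\cup\partial\cI$ is
feasible by \eqref{eq:entries} and \eqref{eq:gram}.

Conversely, let $\bx$ be feasible. The matrix $\bD=\bR(\bx)-\bR^\star$
vanishes on the diagonal and on the rows and columns indexed by $\cB$. Given
$\bv\in\bbC^{\cI}$, change its entries in $\cB$ to obtain a vector $\bu$ with
$\bb(\tau_k^\star)^\herm\bu=0$ for $k=1,\dots,p$. This is possible because, up
to a scaling of the rows, these equations form an invertible $p\times p$
Vandermonde system in $\bu_\cB$. Then $\bR^\star\bu=\bm0$, and so
\[
 \bv^\herm\bD\bv=\bu^\herm\bD\bu=\bu^\herm\bR(\bx)\bu\ge0.
\]
Thus $\bD$ is positive semidefinite with zero trace. It follows that
$\bD=\bm0$, that is, $\bx$ agrees with $\bx^\star$ on $\partial\cI$. \qed

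\subsection{Proof of Theorem~\ref{thm:sources}}\label{app:sources}

\paragraph{Localization}
Since $\operatorname{rank}\bR^\star\le p<M$, there is a nonzero
$\bu\in\ker\bR^\star$. The function $\bu^\herm\bb(\tau)$ vanishes on $Z$ and
is a nonzero polynomial in $e^{i2\pi\tau}$ of degree at most $\max\cI$. This
bounds $|Z|$. If $\bx=\sum_jc_j\ba(t_j)$ is a consistent decomposition, then
$\bR(\bx)=\bR^\star$, and
\[
 \sum_jc_j\|\bPi\bb(t_j)\|_2^2=\operatorname{tr}(\bPi\bR^\star)=0.
\]
As all $c_j>0$, every $t_j$ belongs to $Z$.

\paragraph{Generic independence}
Assume now that $\gcd(\cI)=1$ and $p\le M-2$. Let $G$ be the open set of
$\btau=(\tau_1,\dots,\tau_p)\in\bbT^p$ such that, for all $j\ne k$, the
vectors
\[
 \bb(\tau_1),\dots,\bb(\tau_p),\ \bb'(\tau_j),\ \bb'(\tau_k)
\]
are linearly independent. For $p=1$, we have $G=\bbT$. We show that $G$ has
full measure for $p\ge2$ as well.

By symmetry, take $(j,k)=(1,2)$. Put $z_\ell=e^{i2\pi\tau_\ell}$, and consider
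the minor of these vectors on rows $n_1<\dots<n_{p+2}$ of $\cI$. On two rows
$m<n$, the columns $\bb(\tau_\ell),\bb'(\tau_\ell)$ have determinant
$i2\pi(n-m)z_\ell^{m+n}$. Apply the Laplace expansion with the columns grouped
by $\ell$. The monomial
\[
 z_1^{n_1+n_2}z_2^{n_3+n_4}\prod_{\ell=3}^pz_\ell^{n_{\ell+2}}
\]
occurs in exactly one term, because the two smallest elements of a set form
its only pair of least sum. The minor is therefore a nonzero trigonometric
polynomial, and it vanishes only on a null set.

\paragraph{No additional points}
For $\btau\in G$, let $\bPi(\btau)$ be the orthogonal projector onto
$\{\bb(\tau_1),\dots,\bb(\tau_p)\}^\perp$. It is smooth in $\btau$. By
\eqref{eq:gram}, it equals $\bPi$ at the true locations, whatever the positive
amplitudes. Define
\[
 F(t,\btau)=\bPi(\btau)\bb(t)
\]
on the open subset of $\bbT^{p+1}$ where $\btau\in G$ and
$t\notin\{\tau_1,\dots,\tau_p\}$.

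At a zero of $F$, write $\bb(t)=\sum_k\lambda_k\bb(\tau_k)$. At least two of
the $\lambda_k$ are nonzero. Otherwise $\bb(t)=\lambda_k\bb(\tau_k)$ for some
$k$, the entry $0\in\cI$ gives $\lambda_k=1$, and $\gcd(\cI)=1$ forces
$t=\tau_k$.

Differentiating $\bPi(\btau)\bb(\tau_j)=\bm0$ in $\tau_k$ gives
$(\partial_k\bPi(\btau))\bb(\tau_j)=-\delta_{jk}\bPi(\btau)\bb'(\tau_k)$. At
the zero under consideration, therefore,
\[
 \partial_kF(t,\btau)=-\lambda_k\,\bPi(\btau)\bb'(\tau_k).
\]
By the definition of $G$, two of these vectors are linearly independent. So
two real components of $F$ have independent gradients. By the implicit
function theorem, the zero set of $F$ lies locally in a submanifold of
dimension $p-1$. Countably many such submanifolds cover it, and hence its
projection to $\bbT^p$ is a null set.

For true locations in $G$ and outside this projection,
$Z=\{\tau_1^\star,\dots,\tau_p^\star\}$. The amplitudes are then determined,
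because $\cI\subseteq\partial\cI\subseteq\Omega$ and the vectors
$\bb(\tau_k^\star)$ are independent. \qed

\subsection{Verification of Example~\ref{ex:open}}\label{app:open}

Consider the polynomials with exponents in $\cI$ that vanish at the three
points $e^{i2\pi\tau_k^\star}$. At the base point $(0,1/3,2/3)$, the matrix of
values of $1,z,z^5$ at these points is invertible. Near the base point, these
polynomials are therefore the multiples of a single
\[
 P(z)=u_0+u_1z+u_5z^5+z^6,
\]
which varies continuously and equals $z^6-1$ at the base point. So $P$ has
exactly one root $\zeta_j$ near each $e^{i\pi j/3}$, $j=0,\dots,5$, and the
sources correspond to even $j$.

Since $\cI=6-\cI$, the polynomial $z^6\overline{P(1/\bar z)}$ is a multiple of
$P$. Thus $z\mapsto1/\bar z$ permutes the roots. It moves each root only
slightly, so it fixes each of them. Hence $\zeta_j=e^{i2\pi t_j}$ with
$t_j\in\bbT$.

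For $\bw\in\bbR^6$, put $s_n=\sum_jw_j\zeta_j^n$. The conditions
$s_0=s_1=s_4=0$ are five real linear equations. At the base point they have
rank five, with kernel spanned by $((-1)^j)_j$. Nearby, they therefore have a
solution with $(-1)^jw_j>0$ for all $j$. For this solution
$s_{-1}=\overline{s_1}=0$, and $P(\zeta_j)=0$ gives
\[
 u_0s_n+u_1s_{n+1}+u_5s_{n+5}+s_{n+6}=0
\]
for every integer $n$. Taking $n=-1$ and then $n=0$ yields $s_5=s_6=0$.

For small $\varepsilon>0$, the vector
$\bx^\star-\varepsilon\sum_jw_j\ba(t_j)$ thus has six positive amplitudes and
agrees with $\bx^\star$ on $\Omega$. It differs from $\bx^\star$ because the
six vectors $\ba(t_j)\in\bbC^7$ are independent. \qed

\end{document}
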